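\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\KA}{\mathsf{KA}(\cK)}
\newcommand{\OB}[1]{\mathsf{OB}_{\cO,#1}}
\newcommand{\bK}{\mathbf K\,}
\newcommand{\bnot}{\mathbf{not}\,}
\newcommand{\tr}{\mathbf t}
\newcommand{\fa}{\mathbf f}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\wf}{\mathit{wf}}
\newcommand{\St}{\mathit{St}}
\newcommand{\In}{\mathit{In}}
\newcommand{\core}{\mathit{core}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\bd}{\mathit{bd}}

\title{Dependency Graphs that Guarantee a Well-Founded Model\\ for Consistent Hybrid MKNF Knowledge Bases}
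\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid MKNF knowledge base can have three-valued models without having a well-founded one, and when the well-founded model exists, the known tractable approximators may stop short of it. We ask which dependency graphs exclude the first problem, and whether they also remove the second. For ground nondisjunctive rule bases we answer both questions. A dependency graph guarantees a well-founded model for every consistent knowledge base that it covers if and only if it contains neither of two configurations of even cycles, which we call forks. Given a knowledge base and a fork-free graph that covers it, we compute the well-founded model, or detect inconsistency, in polynomial time with an entailment oracle for the ontology. For these knowledge bases we obtain an approximator, richer than those of Liu and You, whose consistent stable fixpoints are exactly the three-valued models. Fork-free graphs may have unbounded treewidth and arbitrarily many disjoint even cycles. Recognizing them is coNP-complete; the algorithm relies on the property without testing it.

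\medskip\noindent
\textbf{Keywords:} Hybrid MKNF Knowledge Bases, Well-Founded Semantics, Approximation Fixpoint Theory, Dependency Graphs, Even Cycles
\end{abstract}

\section{Introduction}

Hybrid MKNF knowledge bases \citep{MR10} combine a description logic ontology with nonmonotonic rules. \citet{KAH11} gave them a three-valued semantics, in which the least informative model is called the well-founded MKNF model. Every normal logic program has a well-founded model, but a hybrid knowledge base may have three-valued models and no least one \citep{LY17}. The ontology rejects any interpretation whose true and undefined atoms are jointly unsatisfiable, so it can force a choice that the rules leave open. If that choice can be made in two unrelated ways, no least model remains.

\citet{LY22} placed this semantics in approximation fixpoint theory (AFT). They turned the alternating fixpoint construction of Knorr et al.\ into an approximator $\Phi_\cK$, and defined a richer approximator $\Psi_\cK$ that reaches the well-founded model for more knowledge bases. Further operators have since enlarged the class \citep{KGY23,KY23}. When such an operator stops at a consistent pair that is not a model, we do not learn whether a well-founded model exists. The recent procedure of \citet{SRG26} resorts to guess-and-check at that point.

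In logic programming, guarantees of this kind are usually read off the dependency graph. This suggests two questions. Which dependency graphs ensure that a knowledge base has a well-founded model whenever it has a model at all? And when the graph ensures this, can the model be computed efficiently? The second answer does not follow from the first, since existence alone does not make the well-founded model tractable unless $\mathrm{NP}=\mathrm{RP}$ (Proposition~\ref{prop:promise}).

We answer both questions for ground nondisjunctive rule bases. Our graphs record the dependencies created by the rules and by the ontology, and have additional \emph{conflict vertices} that record where unsatisfiability can arise. Call a cycle with a nonzero even number of negative arcs a \emph{choice cycle}. A \emph{fork} consists of either two disjoint choice cycles, each reaching the same conflict vertex without meeting the other, or one choice cycle that reaches a conflict vertex with both polarities. We prove the following.
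\begin{itemize}
\item A graph guarantees a well-founded model for all consistent knowledge bases that it covers if and only if it has no fork (Theorem~\ref{thm:main}).
\item Given a knowledge base and a fork-free graph covering it, we can compute the well-founded model or detect inconsistency in time polynomial in the sizes of the rule base and the graph, using an oracle for the ontology (Theorem~\ref{thm:alg}).
\item The fork-free graphs are also exactly those for which every covered knowledge base has an approximator whose consistent stable fixpoints are its models (Theorem~\ref{thm:main}).
\end{itemize}
The algorithm is therefore complete on the largest class of graphs for which existence is guaranteed. It applies to knowledge bases on which $\Phi_\cK$ and $\Psi_\cK$ fail (Example~\ref{ex:run}), and it needs no bound on treewidth or on the number of disjoint even cycles (Example~\ref{ex:grid}). The graph is part of the input, and its fork-freeness is a promise, which is coNP-complete to check (Proposition~\ref{prop:conp}).

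Section~\ref{sec:prelim} recalls the semantics. Section~\ref{sec:forks} defines forks and shows that each one yields a knowledge base without a well-founded model. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:approx} derives the approximator and the characterization, and Section~\ref{sec:limits} proves the two hardness results. Related work is discussed in Section~\ref{sec:related}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximators}

We use AFT \citep{DMT04} in the generalized form of \citet{LY22}, on the powerset of a finite set. Pairs of subsets are ordered by precision: $(T,P)\le_p(T',P')$ if $T\subseteq T'$ and $P'\subseteq P$. A pair $(T,P)$ is \emph{consistent} if $T\subseteq P$. An \emph{approximator} for an operator $O$ is a $\le_p$-monotone operator $A$ on pairs such that $A(I,I)=(O(I),O(I))$ whenever $A(I,I)$ is consistent. Its \emph{stable fixpoints} are the fixpoints of the $\le_p$-monotone map
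\[
(T,P)\mapsto\bigl(\lfp(A(\cdot,P)_1),\ \lfp(A(T,\cdot)_2)\bigr),
\]
where both least fixpoints are taken in the whole powerset. In particular, there is a least stable fixpoint. We call $A$ \emph{richer} than $B$ if $B(T,P)\le_pA(T,P)$ for all pairs.

\subsection{Hybrid MKNF knowledge bases}

Throughout, a \emph{knowledge base} $\cK=(\cO,\cP)$ consists of an ontology $\cO$, viewed as a first-order theory, and a finite nonempty set $\cP$ of ground rules
\[
\bK a\leftarrow \bK b_1,\dots,\bK b_m,\bnot d_1,\dots,\bnot d_n .
\]
We identify $\bK a$ with the atom $a$. For such a rule $r$ we write $\hd(r)=a$, $\bd^+(r)=\{b_1,\dots,b_m\}$ and $\bd^-(r)=\{d_1,\dots,d_n\}$. The set of atoms occurring in $\cP$ is $\KA$. For $S\subseteq\KA$, let $\OB{S}=\cO\cup S$. An \emph{oracle for $\cO$} decides whether $\OB{S}$ is satisfiable and whether it entails a given atom of $\KA$.

The two approximators of \citet{LY22} have the same first component,
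\[
\Phi_\cK(T,P)_1=\Psi_\cK(T,P)_1=\{a\in\KA\mid \OB{T}\models a\}\cup\{\hd(r)\mid r\in\cP,\ \bd^+(r)\subseteq T,\ \bd^-(r)\cap P=\emptyset\}.
\]
Their second components at $(T,P)$ are computed like $\Phi_\cK(P,T)_1$, except that rules with a \emph{blocked} head are not applied. For $\Phi_\cK$, an atom $a$ is blocked if $\OB{T}\models\neg a$. For $\Psi_\cK$, it is also blocked if some rule $r$ satisfies
\[
\bd^-(r)=\emptyset,\qquad a\in\bd^+(r),\qquad \bd^+(r)\setminus\{a\}\subseteq T,\qquad \OB{T}\models\neg\hd(r).
\]
Both are approximators for $\cT_\cK(I)=\Phi_\cK(I,I)_1$. Let $\Gamma_\cK(S)=\lfp(\Phi_\cK(\cdot,S)_1)$. This operator is antitone.

We use the model theory only through the following result, in which $M_S$ is the set of first-order models of $\OB{S}$.

\begin{theorem}[{\citealp[Theorem 5]{LY22}}]\label{thm:LY}
The three-valued MKNF models of $\cK$ are exactly the pairs $(M_T,M_P)$ such that $(T,P)$ is a consistent stable fixpoint of $\Phi_\cK$ and $\OB{\Gamma_\cK(T)}$ is satisfiable.
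\end{theorem}

We call such a pair $(T,P)$ a \emph{model partition}, and call $\cK$ \emph{consistent} if it has one. A model $(M,N)$ is the \emph{well-founded MKNF model} if $M'\subseteq M$ and $N\subseteq N'$ for every three-valued MKNF model $(M',N')$. Both components of a model partition are closed under entailment of atoms of $\KA$. Hence the well-founded MKNF model exists if and only if there is a $\le_p$-least model partition, and we identify the two.

\begin{lemma}\label{lem:mp}
A pair $(T,P)$ is a model partition if and only if $T\subseteq P$, $T=\Gamma_\cK(P)$, $P=\Gamma_\cK(T)$, and $\OB{P}$ is satisfiable.
\end{lemma}

\begin{proof}
Let $\Gamma'(T)=\lfp(\Phi_\cK(T,\cdot)_2)$, a subset of $\Gamma_\cK(T)$. Either side of the equivalence implies that $T\subseteq\Gamma_\cK(T)$ and that $\OB{\Gamma_\cK(T)}$ is satisfiable. No atom of $\Gamma_\cK(T)$ is then blocked, so $\Gamma'(T)=\Gamma_\cK(T)$, and the two sides say the same thing.
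\end{proof}

\subsection{Partial stable models}

Let $\Pi$ be a finite propositional normal program over a finite set $V$ of atoms. For $S\subseteq V$, let $\Lambda_\Pi(S)$ be the least set closed under the rules $\hd(r)\leftarrow\bd^+(r)$ with $r\in\Pi$ and $\bd^-(r)\cap S=\emptyset$.

A \emph{literal} is a symbol $a^\tr$ or $a^\fa$ with $a\in V$. These two literals are each other's \emph{complement}, and the complement of $\ell$ is written $\bar\ell$. We identify a set $x$ of literals with the pair $(T_x,P_x)$, where $T_x=\{a\mid a^\tr\in x\}$ and $P_x=\{a\mid a^\fa\notin x\}$. The order $\le_p$ becomes inclusion, and $x$ is consistent exactly when it contains no complementary pair. The operator
\[
\St_\Pi(x)=\{a^\tr\mid a\in\Lambda_\Pi(P_x)\}\cup\{a^\fa\mid a\notin\Lambda_\Pi(T_x)\}
\]
is monotone and preserves consistency, because $\Lambda_\Pi$ is antitone. Its consistent fixpoints are the \emph{partial stable models} of $\Pi$, and the least of them is the well-founded model $\wf(\Pi)$ \citep{Prz90}.

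\section{Dependency Graphs and Forks}\label{sec:forks}

\subsection{Graphs that cover a knowledge base}

\begin{definition}
A \emph{dependency graph} $G$ is a finite directed graph whose arcs are positive or negative. Loops and parallel arcs of opposite signs are allowed. Some vertices are designated as \emph{conflict vertices}; these have no outgoing arcs and only positive incoming arcs. We write $\In(v)$ for the set of vertices with a positive arc to $v$.
\end{definition}

A set of rules \emph{conforms} to $G$ if its atoms are vertices of $G$ and, for each rule $r$, there is a positive arc to $\hd(r)$ from every atom of $\bd^+(r)$ and a negative arc to $\hd(r)$ from every atom of $\bd^-(r)$.

\begin{definition}\label{def:cover}
A dependency graph $G$ \emph{covers} $\cK=(\cO,\cP)$ if the atoms of $\KA$ are identified with distinct non-conflict vertices, $\cP$ conforms to $G$, and the following holds. Whenever $S\subseteq\KA$ is such that
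\begin{enumerate}
\item[(i)] $S$ contains every $a\in\KA$ with $\OB{S\cap\In(a)}\models a$, and
\item[(ii)] $\OB{S\cap\In(c)}$ is satisfiable for every conflict vertex $c$,
\end{enumerate}
the theory $\OB{S}$ is satisfiable and entails no atom of $\KA\setminus S$.
\end{definition}

The condition says that reasoning with the ontology can be carried out locally, along positive arcs. If $\cO$ is a propositional Horn theory over $\KA$, the syntactic graph is a cover. It has the arcs of $\cP$, positive arcs from the body to the head of each definite clause, and a conflict vertex for each negative clause, with arcs from the atoms of that clause. Indeed, a set $S$ satisfying (i) and (ii) is then a model of $\cO$.

Every knowledge base has a cover. To the arcs of $\cP$, add positive arcs to $a$ from every minimal $S$ such that $a\notin S$ and $\OB{S}$ is satisfiable and entails $a$. Then add a conflict vertex, with arcs from $S$, for each minimal $S$ such that $\OB{S}$ is unsatisfiable. The arcs of the first kind are, up to direction, those of the ontology dependency graph of \citet{KKWY24}. This cover may be large or hard to compute, and like those authors we assume that a graph is supplied.

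A cover reduces a knowledge base to a normal program. Let $\Pi(\cK,G)$ be the program over the vertices of $G$ that consists of $\cP$ and the rules
\[
\begin{array}{ll}
a\leftarrow S & \text{for } a\in\KA \text{ and } S\subseteq\In(a)\cap\KA \text{ with } \OB{S}\models a,\\
c\leftarrow S & \text{for conflict vertices } c \text{ and } S\subseteq\In(c)\cap\KA \text{ with } \OB{S} \text{ unsatisfiable}.
\end{array}
\]
It conforms to $G$. We never write it out: one oracle call per vertex tells us which of the added rules' heads can be derived in one step from a given set.

\begin{proposition}\label{prop:reduce}
If $G$ covers $\cK$, the model partitions of $\cK$ are exactly the partial stable models of $\Pi(\cK,G)$ in which all conflict vertices are false.
\end{proposition}

\begin{proof}
Write $\Lambda$ for $\Lambda_{\Pi(\cK,G)}$, and let $S\subseteq\KA$. The set $\Gamma_\cK(S)$ is closed under entailment and under the applicable rules of $\cP$, so $\Lambda(S)\cap\KA\subseteq\Gamma_\cK(S)$. Hence, if $\OB{\Gamma_\cK(S)}$ is satisfiable, $\Lambda(S)$ contains no conflict vertex.

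Conversely, suppose $\Lambda(S)$ contains no conflict vertex. Then it is a subset of $\KA$ satisfying (i) and (ii). So $\OB{\Lambda(S)}$ is satisfiable and $\Lambda(S)$ is closed under entailment, which gives $\Gamma_\cK(S)\subseteq\Lambda(S)$.

Thus $\OB{\Gamma_\cK(S)}$ is satisfiable exactly when $\Lambda(S)$ contains no conflict vertex, and then $\Gamma_\cK(S)=\Lambda(S)$. Apply this to both components of a pair and use Lemma~\ref{lem:mp}.
\end{proof}

\subsection{Forks}

All paths and cycles are directed and simple. The \emph{literal graph} $H$ of $G$ has as vertices the literals over the vertices of $G$. A positive arc $u\to v$ of $G$ gives the positive arcs $u^\tr\to v^\tr$ and $u^\fa\to v^\fa$ of $H$. A negative arc gives the negative arcs $u^\fa\to v^\tr$ and $u^\tr\to v^\fa$. Complementing all literals maps $H$ onto itself.

A \emph{choice cycle} is a cycle $C$ of $G$ with a nonzero even number of negative arcs. It lifts to two complementary cycles of $H$, whose sets of literals we call the two \emph{labellings} of $C$. An \emph{exit path} from $C$ to a conflict vertex $c$ is a path of $G$ that ends in $c$ and has its first vertex, and no other, on $C$. It lifts to a unique path of $H$ ending in $c^\fa$. The exit path \emph{selects} the labelling that contains the first literal of this lift. Informally, this is the way of settling the cycle that helps, along that path, to avoid the conflict.

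\begin{definition}
Let $c$ be a conflict vertex.
\begin{itemize}
\item A \emph{two-cycle fork} at $c$ consists of two vertex-disjoint choice cycles, each with an exit path to $c$ that avoids the other cycle.
\item A \emph{one-cycle fork} at $c$ consists of a choice cycle with two exit paths to $c$ that select different labellings.
\end{itemize}
A dependency graph is \emph{fork-free} if it has no fork of either kind at any conflict vertex.
\end{definition}

For instance, the rules $\bK a\leftarrow\bnot b$ and $\bK b\leftarrow\bnot a$ with the ontology $\neg(a\wedge b)$ give a one-cycle fork. This is essentially the example by which \citet{LY17} show that a well-founded model need not exist. The next two examples are fork-free.

\begin{example}\label{ex:run}
Let $\cO=\{\neg h\}$ and let $\cP$ consist of
\[
\begin{array}{lll}
\bK h\leftarrow\bK p,\bK q. & \bK p\leftarrow\bnot a. & \bK q\leftarrow\bnot a.\\
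\bK a\leftarrow\bnot b. & \bK b\leftarrow\bnot a. & \bK a\leftarrow\bnot a.\\
\bK a\leftarrow\bK d. & \bK d\leftarrow\bnot e. & \bK e\leftarrow\bnot d.
\end{array}
\]
The syntactic graph has one conflict vertex $c$, with an arc from $h$, and two choice cycles. All exit paths of the first select $\{a^\tr,b^\fa\}$. All exit paths of the second select $\{d^\tr,e^\fa\}$ and pass through $a$. So the graph is fork-free.

There are three model partitions, and the least is $(\{a\},\{a,d,e\})$. Both $\Phi_\cK$ and $\Psi_\cK$ have the least stable fixpoint $(\emptyset,\KA\setminus\{h\})$, which is not a model partition.
\end{example}

\begin{example}\label{ex:grid}
For $n\ge2$, take vertices $v_{i,j}$ with $1\le i\le n$ and $j\in\mathbb Z_{2n}$. Add the negative arcs $v_{i,j}\to v_{i,j+1}$. For $i<n$, also add the negative arcs $v_{i,j}\to v_{i+1,j}$ for even $j$ and $v_{i+1,j}\to v_{i,j}$ for odd $j$. Finally, add a conflict vertex $c$ with arcs from the $v_{1,j}$ with odd $j$.

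Every path of $H$ that ends in $c^\fa$ uses $v_{i,j}^\fa$ only when $i+j$ is even and $v_{i,j}^\tr$ only when it is odd. So there is no one-cycle fork. Now draw the graph in the plane as $n$ concentric rings around $c$, with ring $1$ innermost. Every cycle winds around $c$. Of two disjoint cycles, the inner one therefore meets every path from the outer one to $c$, and there is no two-cycle fork. This graph has $n$ disjoint choice cycles and treewidth at least $n$.
\end{example}

\begin{proposition}\label{prop:fork}
If $G$ has a fork, then $G$ covers a consistent knowledge base that has no well-founded MKNF model. Its ontology is a single negative clause with at most two atoms.
\end{proposition}

\begin{proof}
We first simplify the fork. Let it be at $c$, with exit paths $E_1$ and $E_2$. For a one-cycle fork, choose the two paths so that their common initial segment has as many arcs as possible. For a two-cycle fork this segment is empty. Follow $E_2$, and let $z$ be the first vertex of $E_1$ that it enters by an arc outside the common segment. Then $z$ lies neither on a cycle of the fork nor on the common segment. The paths enter $z$ by different arcs, since otherwise the common segment would extend to $z$.

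Let $E_2'$ follow $E_2$ up to $z$ and $E_1$ afterwards. It is an exit path from the same cycle as $E_2$. In the one-cycle case, $E_2'$ shares more initial arcs with $E_2$ than $E_1$ does, so by our choice it selects the same labelling as $E_2$. In both cases, then, $E_1$ and $E_2'$ select disjoint labellings $L_1$ and $L_2$. Let $F$ be the union of $E_1$, $E_2'$ and the one or two cycles. In $F$, the vertex $z$ has two incoming arcs and every other vertex has one, and there are no further cycles. Let $z^*$ be the literal over $z$ in the lift of $E_1$ that ends in $c^\fa$.

Regard the vertices of $F$ as propositional atoms. A positive arc from $u$ stands for the body element $u$, and a negative arc for $\bnot u$. Define a program $\Pi_F$ as follows. Each vertex other than $z$ has one rule, whose body is given by its incoming arc. If $z^*=z^\tr$, then $z$ has two rules, one for each incoming arc. If $z^*=z^\fa$, then $z$ has one rule containing both body elements. In every case $c$ has a single rule $c\leftarrow B$, where $B$ consists of one or two atoms.

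Let $\cK$ have the ontology $\neg\bigwedge B$ and all the other rules of $\Pi_F$. Then $\OB{S}$ is satisfiable exactly when $B\not\subseteq S$, in which case it entails no atom outside $S$. As $B\subseteq\In(c)$, the graph $G$ covers $\cK$. By Lemma~\ref{lem:mp}, the model partitions of $\cK$ are the partial stable models of $\Pi_F$ that contain $c^\fa$.

The positive arcs of $F$ form no cycle, so the one-step consequence operator of each reduct of $\Pi_F$ has a unique fixpoint. Hence a consistent set $x$ is a partial stable model exactly when the following conditions hold, with predecessors taken along the arcs of $F$:
\begin{itemize}
\item a literal over a vertex other than $z$ is in $x$ if and only if its predecessor is;
\item $z^*$ is in $x$ if and only if at least one of its two predecessors is;
\item the complement of $z^*$ is in $x$ if and only if both of its predecessors are.
\end{itemize}
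So a partial stable model is obtained by freely choosing, for each cycle, one labelling or none. It contains $c^\fa$ exactly when $L_1$ or $L_2$ is chosen. Choosing only $L_1$, or only $L_2$, gives two model partitions. A partial stable model below both chooses no labelling and is not a model partition.
\end{proof}

\section{Computing the Well-Founded Model on Fork-Free Graphs}\label{sec:alg}

Fix a dependency graph $G$ and a program $\Pi$ over its vertices that conforms to it. The main task is to find the least partial stable model in which one given conflict vertex is false. We do this in two phases. The first uses the absence of one-cycle forks to find some such model. The second also uses the absence of two-cycle forks to descend to the least one.

\subsection{Self-supporting sets and assumptions}

The \emph{body literals} of a rule $r$ are the $b^\tr$ with $b\in\bd^+(r)$ and the $b^\fa$ with $b\in\bd^-(r)$. In $H$, each of them is a predecessor of $\hd(r)^\tr$, and its complement is a predecessor of $\hd(r)^\fa$.

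\begin{definition}
A consistent set $X$ of literals is \emph{self-supporting} for $\Pi$ if
\begin{enumerate}
\item[(S1)] $T_X$ can be ordered so that each of its atoms is the head of a rule whose body literals are in $X$ and whose positive body atoms come earlier, and
\item[(S2)] every rule $r$ with $\hd(r)^\fa\in X$ has a body literal whose complement is in $X$.
\end{enumerate}
\end{definition}

Every partial stable model $x$ is self-supporting: (S1) follows from $T_x=\Lambda_\Pi(P_x)$ and (S2) from $P_x=\Lambda_\Pi(T_x)$. Both conditions refer only to predecessors in $H$. Hence any subset of $x$ that contains all predecessors in $x$ of its members is self-supporting too.

\medskip\noindent
\textbf{Notation:} Given a consistent set $Y$, repeat $Y:=Y\cap\St_\Pi(Y)$ until nothing changes. The result $Y^\circ$ satisfies $Y^\circ\subseteq\St_\Pi(Y^\circ)$, so iterating $\St_\Pi$ from $Y^\circ$ gives an increasing sequence of consistent sets. We denote its limit by $R_\Pi(Y)$.

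\begin{lemma}\label{lem:R}
For consistent $Y$, the set $R_\Pi(Y)$ is a partial stable model of $\Pi$. It contains every self-supporting subset of $Y$, and it is contained in every partial stable model that contains $Y$.
\end{lemma}

\begin{proof}
The first and last claims follow from the construction and the monotonicity of $\St_\Pi$. Let $X\subseteq Y$ be self-supporting. Condition (S1) gives $T_X\subseteq\Lambda_\Pi(P_X)$. Condition (S2) says that $P_X$ is closed under the rules that define $\Lambda_\Pi(T_X)$, so $\Lambda_\Pi(T_X)\subseteq P_X$. Thus $X\subseteq\St_\Pi(X)$. By monotonicity, $X$ survives every step $Y:=Y\cap\St_\Pi(Y)$.
\end{proof}

For a consistent set $Q$ of literals, let $\Pi_Q$ be the program obtained by \emph{assuming} $Q$: add the fact $a$ for each $a^\tr\in Q$, and delete all rules with head $a$ for each $a^\fa\in Q$. This program also conforms to $G$.

\begin{lemma}\label{lem:assume}
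Let $Q$ be consistent.
\begin{enumerate}
\item[(a)] Every partial stable model of $\Pi_Q$ contains $Q$.
\item[(b)] Every partial stable model of $\Pi$ that contains $Q$ is a partial stable model of $\Pi_Q$. If $Q$ is itself a partial stable model of $\Pi$, then $\Pi_Q$ has no others.
\item[(c)] If $X$ is self-supporting for $\Pi$ and $X\cup Q$ is consistent, then $X$ is self-supporting for $\Pi_Q$ and $X\cup\wf(\Pi_Q)$ is consistent.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Facts are true, and atoms without rules are false.

(b) A least model does not change if we add facts that it contains or delete rules whose heads it does not contain. Hence
\begin{equation}\label{eq:same}
T_Q\subseteq\Lambda_\Pi(S)\subseteq P_Q\quad\text{implies}\quad\Lambda_{\Pi_Q}(S)=\Lambda_\Pi(S).
\end{equation}
If $x\supseteq Q$ is a partial stable model of $\Pi$, then \eqref{eq:same} applies to $S=T_x$ and $S=P_x$, which proves the first claim. Now let $Q$ be a partial stable model of $\Pi$, and $x$ one of $\Pi_Q$. By (a), each $S\in\{T_x,P_x\}$ lies between $T_Q$ and $P_Q$. Therefore $T_Q=\Lambda_\Pi(P_Q)\subseteq\Lambda_\Pi(S)\subseteq\Lambda_\Pi(T_Q)=P_Q$, and \eqref{eq:same} applies again.

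(c) No rule whose head is true in $X$ is deleted, and no added fact is false in $X$. So (S1) and (S2) still hold. By Lemma~\ref{lem:R}, some partial stable model of $\Pi_Q$ contains $X$. It also contains $\wf(\Pi_Q)$.
\end{proof}

It is known that differences between models originate in even cycles \citep{YY94,LZ04,TBSF25}. We need a version that also locates a path from the cycle to a given literal.

\begin{lemma}\label{lem:trace}
Let $X$ be self-supporting for $\Pi$, let $y$ be a partial stable model of $\Pi$, and let $\ell\in X\setminus y$. Then $X\setminus y$ contains a labelling of a choice cycle and a path of $H$ from that labelling to $\ell$.
\end{lemma}

\begin{proof}
In the subgraph of $H$ induced by $X\setminus y$, take a strongly connected component $D$ that has no entering arcs and from which $\ell$ is reachable. Suppose that no negative arc has both ends in $D$. Then all literals of $D$ have the same superscript.

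Suppose the superscript is $\tr$. Take the first atom $a$ in the order of (S1) with $a^\tr\in D$, and the rule that (S1) provides for it. Its body literals are in $X$ and are predecessors of $a^\tr$. None is in $D$, since each is either earlier or has the superscript $\fa$. So they all belong to $y$. Then $a\in\Lambda_\Pi(P_y)=T_y$, contrary to $a^\tr\notin y$.

Suppose the superscript is $\fa$. The atoms of $D$ belong to $P_y=\Lambda_\Pi(T_y)$. Let $a$ be one that is derived earliest in this least model, and let $r$ be a rule that derives it at that stage. Then $\bd^+(r)\subseteq P_y$ and $\bd^-(r)\cap T_y=\emptyset$, so $y$ contains no complement of a body literal of $r$. By (S2), $X$ contains such a complement. It is a predecessor of $a^\fa$ in $X\setminus y$, and so lies in $D$. It is therefore $b^\fa$ for some $b\in\bd^+(r)$. But $b$ is derived before $a$, a contradiction.

Hence some cycle within $D$ contains a negative arc. Since $X$ is consistent, this cycle projects to a simple cycle of $G$. Exactly the negative arcs change the superscript, so their number is even. The cycle is thus a labelling of a choice cycle.
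\end{proof}

\subsection{Finding one solution}

Fix a conflict vertex $c$. A \emph{solution} is a partial stable model of $\Pi$ that contains $c^\fa$. For a solution $x$, let $\core(x)$ be the set of literals from which $c^\fa$ is reachable by a path of $H$ within $x$. This set contains $c^\fa$ and all predecessors in $x$ of its members, so it is self-supporting.

By a \emph{tree} we mean a tree in $H$ whose arcs are directed towards the root $c^\fa$. The \emph{branch} $B(k)$ of a literal $k$ in a tree is the set of literals on the path from $k$ to the root, including both ends.

A plain backward search from $c^\fa$ finds every core, but odd cycles can lead it to both literals over a vertex. We therefore test each step against the consequences of the branch that it extends. Start with the tree $Z=\{c^\fa\}$ and apply the following step for as long as possible.
\begin{quote}
Choose an arc $\ell\to k$ of $H$ with $k\in Z$, $\ell\notin Z$ and $\bar\ell\notin\wf(\Pi_{B(k)})$. Add $\ell$ to $Z$ with parent $k$.
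\end{quote}
Every branch stays consistent, because $B(k)\subseteq\wf(\Pi_{B(k)})$. Different branches may contradict each other. At the end, let
\[
Z^*=\{\ell\in Z\mid\bar\ell\notin Z\}.
\]

\begin{proposition}\label{prop:orient}
Suppose $G$ has no one-cycle fork at $c$. Then the consistent set $Z^*$ contains the core of every solution. Consequently, if there is a solution, then $R_\Pi(Z^*)$ is one.
\end{proposition}

\begin{proof}
Let $X$ be the core of a solution. We first show that $Z$ never receives the complement of a literal of $X$. This holds at the start, since $c^\fa\in X$. Suppose it first fails when $\ell$ is added with parent $k$. Put $Q=B(k)$ and $W=\wf(\Pi_Q)$. Then $X\cup Q$ is consistent and $\bar\ell\in X\setminus W$.

By Lemma~\ref{lem:assume}(c), we can apply Lemma~\ref{lem:trace} to $\Pi_Q$, $X$ and $W$. It gives a labelling $L$ of a choice cycle $C$ and a path $E$ from $L$ to $\bar\ell$, both within $X\setminus W$. We may assume that only the first literal of $E$ is in $L$. As $X$ is consistent, $E$ projects to a simple path of $G$ that meets $C$ only in its first vertex.

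No vertex of $G$ that underlies a literal of $L$ or $E$ also underlies a literal of $Q$. Indeed, the two literals would be equal because $X\cup Q$ is consistent, whereas $Q\subseteq W$. Now take the complement of $E$, followed by the arc $\ell\to k$ and then the branch of $k$. This path projects to an exit path from $C$ to $c$ that selects the complement of $L$. On the other hand, $L\subseteq X$, and a shortest path from $L$ to $c^\fa$ within $X$ projects to an exit path that selects $L$. We have found a one-cycle fork, a contradiction.

Next we show that $X\subseteq Z$ at the end. Otherwise, since every literal of $X$ reaches $c^\fa$ within $X$, there is an arc $\ell\to k$ with $\ell\in X\setminus Z$ and $k\in Z$. By the first part, $X\cup B(k)$ is consistent. Lemma~\ref{lem:assume}(c) then gives $\bar\ell\notin\wf(\Pi_{B(k)})$, so another step is possible, a contradiction.

The two parts give $X\subseteq Z^*$. By Lemma~\ref{lem:R}, $R_\Pi(Z^*)$ is a partial stable model containing $X$, and hence $c^\fa$.
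\end{proof}

\subsection{Descending to the least solution}

Let $m$ be any solution and let $M=\core(m)$. Choose a tree whose set of literals is $M$; from now on, branches refer to this tree. The \emph{candidates} of $m$ are the partial stable models
\[
R_\Pi(M)\qquad\text{and}\qquad R_\Pi\bigl(\wf(\Pi_{B(k)})\bigr)\quad\text{for }k\in M.
\]
There are at most $|M|+1$ of them. To see why they should suffice, suppose $m$ settles a choice cycle that a smaller solution $x$ leaves open. In the absence of a two-cycle fork, any path from that cycle to $c$ must cross every choice cycle on which $\core(x)$ relies. Assuming a suitable final segment of a single path then regenerates all of $\core(x)$, however many cycles it contains.

\begin{proposition}\label{prop:descend}
Suppose $G$ has no fork at $c$, and let $m$ and $x$ be solutions. Then some candidate of $m$ is a solution contained in $m\cap x$. Consequently, there is a least solution, and it is a candidate of $m$.
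\end{proposition}

\begin{proof}
Let $X=\core(x)$. By Proposition~\ref{prop:orient}, $M\cup X$ is consistent. If $M\subseteq x$, Lemma~\ref{lem:R} gives $c^\fa\in M\subseteq R_\Pi(M)\subseteq m\cap x$, as required.

Otherwise, take a literal $\ell\in M\setminus x$ of least depth in the tree. It is not the root. Let $k$ be its parent, and put $Q=B(k)$ and $W=\wf(\Pi_Q)$. Then $Q\subseteq m\cap x$, so Lemma~\ref{lem:assume}(a) and (b) give
\[
Q\subseteq W\subseteq m\cap x .
\]
We claim that $X\subseteq W$. Suppose not. By Lemma~\ref{lem:assume}(c) and Lemma~\ref{lem:trace} applied to $\Pi_Q$, the set $X\setminus W$ contains a labelling $L_2$ of a choice cycle. By Lemma~\ref{lem:trace} applied to $\Pi$, $M$ and $x$, the set $M\setminus x$ contains a labelling $L_1$ of a choice cycle and a path from $L_1$ to $\ell$.

The labellings are disjoint, since $L_2\subseteq x$ and $L_1\cap x=\emptyset$. Continue the path from $L_1$ to $\ell$ along the tree to $c^\fa$. The result avoids $L_2$, because its first part lies outside $x$ and its second part lies in $Q\subseteq W$. There is also a path from $L_2$ to $c^\fa$ within $X$, and it avoids $L_1$. All these literals belong to the consistent set $M\cup X$, so distinct literals lie over distinct vertices. Projecting to $G$, and starting each path at its last vertex on its own cycle, we obtain a two-cycle fork. This contradiction proves the claim.

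Lemma~\ref{lem:R} now gives $c^\fa\in X\subseteq R_\Pi(W)\subseteq m\cap x$, which proves the first assertion. Thus any two solutions have a solution below both. As there are finitely many solutions, there is a least one. Taking $x$ to be this solution shows that it is a candidate of $m$.
\end{proof}

\begin{example}
We continue Example~\ref{ex:run}. The first phase reaches $a^\tr$ through $h^\fa$ and $p^\fa$. It refuses the predecessor $a^\fa$ of $a^\tr$, and ends with
\[
Z=Z^*=\{c^\fa,h^\fa,p^\fa,q^\fa,a^\tr,b^\fa,d^\tr,e^\fa\}.
\]
This set is already a solution, but it settles the cycle on $d$ and $e$ unnecessarily. In the second phase, the branch $\{a^\tr,p^\fa,h^\fa,c^\fa\}$ gives the candidate $Z\setminus\{d^\tr,e^\fa\}$. This is the least model partition $(\{a\},\{a,d,e\})$.
\end{example}

\subsection{Several conflict vertices}

\begin{theorem}\label{thm:alg}
If a fork-free graph $G$ covers $\cK=(\cO,\cP)$, then $\cK$ is inconsistent or has a well-founded MKNF model. Given $\cP$, such a graph $G$ and an oracle for $\cO$, we can determine which is the case, and compute the least model partition if there is one, in time polynomial in the sizes of $\cP$ and $G$.
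\end{theorem}

\begin{proof}
Let $\Pi=\Pi(\cK,G)$, let $c_1,\dots,c_s$ be the conflict vertices, and put $x_0=\wf(\Pi)$. For $i=1,\dots,s$, run the two phases for the program $\Pi_{x_{i-1}}$ and the vertex $c_i$. If the first phase yields no solution, report inconsistency. Otherwise let $x_i$ be a candidate that contains $c_i^\fa$ and has the fewest literals. Finally, return $x_s$.

We show by induction that $x_i$ is a partial stable model of $\Pi$, contains $c_1^\fa,\dots,c_i^\fa$, and is contained in every model partition. For $i=0$ this follows from Proposition~\ref{prop:reduce}. Assume it for $i-1$. By Lemma~\ref{lem:assume}(b), the solutions in round $i$ are the partial stable models of $\Pi$ that contain $x_{i-1}\cup\{c_i^\fa\}$. These include all model partitions. If the first phase fails, there are none by Proposition~\ref{prop:orient}. Otherwise $x_i$ is the least solution by Proposition~\ref{prop:descend}, which completes the induction. By Proposition~\ref{prop:reduce}, $x_s$ is the least model partition.

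Let $G$ have $n$ vertices. The one-step consequence operator of a reduct of $\Pi$ is evaluated with one pass over $\cP$ and at most $n$ oracle calls. Assumptions merely add atoms to its value or remove atoms from it. A value of $\St$ needs $O(n)$ such evaluations, and a value of $\wf$ or $R$ needs $O(n^2)$. Each round computes $O(n)$ values of $\wf$ and $R$. Altogether there are $O(n^4)$ evaluations.
\end{proof}

If $G$ covers $\cK$ but has a fork, any pair returned by the algorithm is still a model partition. However, it need not be least, and a report of inconsistency may be wrong.

\section{An Exact Approximator and the Characterization}\label{sec:approx}

Theorem~\ref{thm:LY} needs a satisfiability test because some consistent stable fixpoints of $\Phi_\cK$ are not models. Example~\ref{ex:run} shows that the same holds for $\Psi_\cK$. With a fork-free cover, we can remove the test by feeding the result of Theorem~\ref{thm:alg} back into $\Psi_\cK$.

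\begin{definition}
Let $\cK$ be covered by a fork-free graph. Let $(T_0,P_0)$ be its least model partition if $\cK$ is consistent, and $(\KA,\emptyset)$ otherwise. Define
\[
\Theta_\cK(T,P)=\bigl(\Psi_\cK(T,P)_1\cup T_0,\ \Psi_\cK(T,P)_2\cap P_0\bigr).
\]
\end{definition}

Given the graph and an oracle for $\cO$, this operator can be evaluated in polynomial time.

\begin{proposition}\label{prop:theta}
If $\cK$ is covered by a fork-free graph, then $\Theta_\cK$ is an approximator for $\cT_\cK$ that is richer than $\Psi_\cK$. Its consistent stable fixpoints are exactly the model partitions of $\cK$.
\end{proposition}

\begin{proof}
The operator is clearly $\le_p$-monotone and richer than $\Psi_\cK$. For every $I$,
\[
\Theta_\cK(I,I)_2\subseteq\Psi_\cK(I,I)_2\subseteq\cT_\cK(I)\subseteq\Theta_\cK(I,I)_1 .
\]
If $\Theta_\cK(I,I)$ is consistent, these sets are equal. So $\Theta_\cK$ is an approximator for $\cT_\cK$.

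If $\cK$ is inconsistent, $\Theta_\cK$ has the constant value $(\KA,\emptyset)$ and no consistent stable fixpoint. Suppose then that $\cK$ is consistent, and let $T_0\subseteq S\subseteq P_0$. By Lemma~\ref{lem:mp} and antitonicity, $T_0\subseteq\Gamma_\cK(S)\subseteq P_0$. Hence
\[
\lfp(\Theta_\cK(\cdot,S)_1)=\Gamma_\cK(S).
\]
Moreover, no atom $a\in P_0$ is blocked in $\Psi_\cK(S,\cdot)_2$. First, $\OB{S}$ refutes no atom of $P_0$, since $\OB{P_0}$ is satisfiable. Second, a rule without negation whose body lies in $S\cup\{a\}$ has its head in $P_0=\Gamma_\cK(T_0)$, so that head is not refuted either. It follows that
\[
\lfp(\Theta_\cK(S,\cdot)_2)=\Gamma_\cK(S).
\]
Every consistent stable fixpoint $(T,P)$ of $\Theta_\cK$ satisfies $T_0\subseteq T\subseteq P\subseteq P_0$, and so does every model partition. For such pairs, $\OB{P}$ is satisfiable, and being a stable fixpoint means that $T=\Gamma_\cK(P)$ and $P=\Gamma_\cK(T)$. Lemma~\ref{lem:mp} completes the proof.
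\end{proof}

\begin{theorem}\label{thm:main}
For a dependency graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is fork-free.
\item[(b)] For every knowledge base $\cK$ covered by $G$, some approximator for $\cT_\cK$ has exactly the model partitions of $\cK$ as its consistent stable fixpoints.
\item[(c)] Every consistent knowledge base covered by $G$ has a well-founded MKNF model.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:theta} shows that (a) implies (b), and Proposition~\ref{prop:fork} shows that (c) implies (a). Assume (b), and let $\cK$ be consistent and covered by $G$. The least stable fixpoint of the approximator lies below every model partition. It is therefore consistent, and so is itself a model partition.
\end{proof}

\section{Two Hardness Results}\label{sec:limits}

We first show that the hypothesis of Theorem~\ref{thm:alg} cannot be weakened to the mere existence of a well-founded model.

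\begin{proposition}\label{prop:promise}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes the least model partition of every knowledge base that has one, even if the ontology is a single negated atom.
\end{proposition}

\begin{proof}
If a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ \citep{VV86}. Given a CNF formula, let $\cO=\{\neg h\}$. For each variable $v$, take the rules
\[
\bK v\leftarrow\bnot v'.\qquad \bK v'\leftarrow\bnot v.\qquad \bK h\leftarrow\bnot v,\bnot v'.
\]
For each clause, take a rule with head $h$ whose body contains $\bnot v$ for each literal $v$ of the clause and $\bnot v'$ for each literal $\neg v$. The atom $h$ is false exactly when one atom of each pair $v,v'$ is true and the resulting assignment satisfies the formula. So the model partitions correspond to the satisfying assignments, and a unique satisfying assignment gives a least model partition.
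\end{proof}

Second, the guarantee is harder to recognize than to use.

\begin{proposition}\label{prop:conp}
Deciding whether a dependency graph is fork-free is coNP-complete, even for graphs with one conflict vertex.
\end{proposition}

\begin{proof}
A given fork can be verified in polynomial time. For hardness, consider a directed graph $D$ with four distinct vertices $s_1,t_1,s_2,t_2$. It is NP-complete to decide whether $D$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \citep{FHW80}. Make all arcs of $D$ positive and add a conflict vertex $c$. For $i=1,2$, add a vertex $u_i$, negative arcs $t_i\to u_i$ and $u_i\to s_i$, and a positive arc $u_i\to c$.

The consistent set formed by $c^\fa$, $u_1^\fa$, $u_2^\fa$ and all $v^\tr$ with $v$ in $D$ is closed under predecessors in $H$. So there is no one-cycle fork. Every choice cycle passes through $u_1$ or $u_2$. Two disjoint choice cycles therefore contain one of these vertices each, and yield the two disjoint paths in $D$. Conversely, such paths close into disjoint choice cycles, which form a two-cycle fork with the exit paths $u_i\to c$.
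\end{proof}

\section{Summary, Related Work and Remarks}\label{sec:related}

For ground nondisjunctive rule bases, two configurations of choice cycles are the only graph-theoretic obstacles to the existence of a well-founded MKNF model of a consistent knowledge base. When a given covering graph contains neither, the model can be computed in polynomial time relative to the ontology.

The form of our question comes from \citet{PY97}. They showed that the absence of odd cycles characterizes the programs whose structure guarantees a two-valued fixpoint, and that tie-breaking then finds one in polynomial time. Here the desired model is a least three-valued one, odd cycles are permitted, and the obstacles are made of even cycles.

The operators of \citet{KAH11}, \citet{JLY17}, \citet{LY22}, \citet{KGY23} and \citet{KY23} draw consequences by propagation. They need no structural promise, which is an advantage over $\Theta_\cK$. To our knowledge, this line of work gives neither a graph-theoretic characterization of when the well-founded model exists nor a method that is complete whenever the graph guarantees existence. \citet{KKWY24} introduced positive dependency graphs for hybrid MKNF in order to define loop formulas for the two-valued semantics. Our covers add negative arcs and conflict vertices.

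The role of even cycles in producing several models of a program is well established \citep{YY94,LZ04,TBSF25}, and Lemma~\ref{lem:trace} is a variant of the arguments used there. Known tractability results bound the number of even cycles \citep{LZ04} or the number of atoms needed to meet all of them \citep{FS15}. Neither quantity is bounded on fork-free graphs. The closest relative of the two-cycle fork that we know is the notion of independent cycles of \citet{ARS17}, who use it to study incomparable fixpoints of monotone Boolean networks. The pruning step in $R_\Pi$ follows the idea of the algorithm of \citet{Dun07} for bipartite argumentation frameworks. There the bipartition supplies the intended truth value of each atom, whereas Proposition~\ref{prop:orient} finds suitable values in the presence of odd cycles.

Two questions remain open. We do not know whether a polynomial-time approximator can preserve the models of all knowledge bases and still reach the well-founded model whenever the supplied cover is fork-free. Also, the reduction in Proposition~\ref{prop:conp} depends on positive cycles, so it leaves open the complexity of recognizing fork-free graphs that have none.

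\end{document}
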